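\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{Prob}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Av}{\operatorname{Av}}

\begin{document}
\pagestyle{headings}

\title{Learning windows with Gaussian crosstalk noise in diluted sequence processing neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The crosstalk noise of a diluted sequence processing network is Gaussian when each pattern is associated with its successor only. We ask which other Hebbian learning windows have this property. For every absolutely summable window, with symmetric finite dilution and no self-couplings, we prove the order parameter equations at fixed time in the limit of infinitely many neurons, and find the first step at which the noise is not Gaussian. A window with rational symbol, such as a finite window or a finite sum of exponentials, gives Gaussian noise at all times if and only if it is strictly one-sided. Otherwise the failure occurs within a time quadratic in the degree of the symbol. One-sidedness is nevertheless not necessary in general. Among symbols that are one-to-one on the unit circle, those with Gaussian noise are exactly the conformal maps fixing the origin, composed with the solution of Kepler's equation. They include explicit, exponentially decaying windows that potentiate at every positive lag and depress at every other lag.
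\end{abstract}

\section{Introduction}

A recurrent network can store a sequence of patterns by Hebbian association of each pattern with the next \cite{SK}. Near saturation, its dynamics is governed by the crosstalk noise from the patterns that are not being recalled. Statistical Neurodynamics \cite{AM} closes the dynamical equations by assuming that this noise is Gaussian. For the Hopfield model the assumption is wrong in general \cite{NO}, because a neuron feels a retarded self-interaction. For the sequence model, D\"uring, Coolen and Sherrington \cite{DCS} found by the Generating Functional Method that the self-interaction vanishes, and Kawamura and Okada \cite{KO} concluded that Statistical Neurodynamics is exact. Theumann \cite{Theumann} and Zhang and Chen \cite{ZC} treated finite dilution. The latter also measured the third and fourth cumulants of the noise and found them to vanish even when retrieval fails.

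Real synapses associate activity over a range of time lags. The learning window typically potentiates at positive lags and depresses at negative ones \cite{BiPoo}, and its shape affects sequence recall \cite{FP}. It is therefore natural to ask what the observation of \cite{ZC} depends on: \emph{for which learning windows is the crosstalk noise Gaussian?} The obvious guess is that the window must be one-sided, so that no chain of associations returns to its starting point. But a two-sided window has returning chains of both signs, and they might cancel. We prove that they never cancel completely if the symbol of the window is rational. We also find windows for which they do cancel, and determine all of them among symbols that are one-to-one on the unit circle.

The closest earlier studies use generating functionals. They cover many cycles of finite length \cite{MKO}, nonreciprocal networks with many dynamical attractors \cite{AD}, and sequences stored by higher-order interactions \cite{MSM}. We know of no earlier classification of learning windows. Our proof of the dynamical equations uses the tree expansion and polynomial approximation developed for message passing \cite{BLM,WZF}, and the dominance of cactus graphs familiar from \cite{CDM,GJKP}. For finite windows, the impossibility of complete cancellation is the one-variable theorem of Duistermaat and van der Kallen \cite{DK} on powers of Laurent polynomials. We need it for rational functions and with an explicit bound.

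Section \ref{sec2} defines the model. Section \ref{sec3} proves the order parameter equations. Section \ref{sec4} obtains the cumulants of the noise and compares the equations with earlier results. Section \ref{sec5} solves the condition for Gaussian noise in the two classes of windows, and Section \ref{sec6} concludes.

\section{Model definition}\label{sec2}

There are $N$ neurons $S_i(t)=\pm1$, updated in parallel by
\begin{equation}
S_i(t+1)=\sgn\bigl(h_i(t)+\zeta_i(t)\bigr),\qquad h_i(t)=\sum_jJ_{ij}S_j(t),
\end{equation}
with $\sgn0=1$. The $\zeta_i(t)$ are independent, with distribution function $\frac12(1+\tanh\beta x)$, where $\beta>0$ is the inverse temperature. Zero temperature, $\zeta_i(t)=0$, is allowed.

The network stores $P=\lfloor\alpha N\rfloor$ patterns $\xi^\mu$, with $\alpha>0$ and $\mu$ taken modulo $P$. Their components are independent uniform signs. A \emph{learning window} is a nonzero real sequence $a=(a_k)_{k\in\mathbb Z}$ with $\|a\|_1=\sum_k|a_k|<\infty$. The couplings are
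\begin{equation}\label{eqJ}
J_{ij}=\frac{c_{ij}}{cN}\sum_{\mu=1}^P\sum_{k\in\mathbb Z}a_k\,\xi_i^{\mu+k}\xi_j^\mu .
\end{equation}
Here $0<c\le1$, $c_{ii}=0$, and the variables $c_{ij}=c_{ji}\in\{0,1\}$, $i<j$, are independent with mean $c$. Initially $S_i(0)=\pm\xi_i^0$ with probabilities $(1\pm m_0)/2$, independently for each $i$. All these sources of randomness are independent, and $a,\alpha,c,\beta,m_0$ are fixed as $N\to\infty$.

The \emph{symbol} of the window and its moments are
\begin{equation}
f(z)=\sum_ka_kz^k\quad(|z|=1),\qquad \tau_n=\Av f^n=\sum_{k_1+\dots+k_n=0}a_{k_1}\cdots a_{k_n},
\end{equation}
where $\Av$ is the uniform average over the unit circle. The model of \cite{ZC} has $f(z)=z$, and the Hopfield model has $f=1$. The window is \emph{strictly one-sided} if it is supported in $\{k\ge1\}$ or in $\{k\le-1\}$.

A general window spreads the signal over the patterns near the cue. We therefore define the overlaps and the crosstalk noise by
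\begin{equation}\label{eqZ}
m_N^\mu(t)=\frac1N\sum_i\xi_i^\mu S_i(t),\qquad
Z_i(t)=h_i(t)-\sum_{|\mu|\le\ln N}m_N^\mu(t)\sum_ka_k\xi_i^{\mu+k}.
\end{equation}
The patterns with $|\mu|\le\ln N$ are called condensed.

\section{Statistical Neurodynamics for general learning windows}\label{sec3}

\subsection{Order parameter equations}

Let $\omega=\bigl((\xi^\mu)_{\mu\in\mathbb Z},S(0),(\zeta(t))_{t\ge0}\bigr)$ be the data of a single neuron, distributed as above. Let $\phi$ be a centred Gaussian process with covariance $R$, independent of $\omega$. The \emph{effective neuron} obeys $S(t+1)=\sgn(h(t)+\zeta(t))$, with
\begin{equation}\label{eqeff}
h(t)=\theta_t+\sum_{\mu,k}m^\mu(t)a_k\xi^{\mu+k}+Z(t),\qquad
Z(t)=\phi(t)+\sum_{s<t}\Gamma(t,s)S(s).
\end{equation}
The order parameters are evaluated at $\theta=0$, the derivative being taken with $m,\Gamma,R$ held fixed:
\begin{equation}\label{eqop}
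m^\mu(t)=\E[\xi^\mu S(t)],\quad C(t,s)=\E[S(t)S(s)],\quad G(t,s)=\frac{\partial\,\E S(t)}{\partial\theta_s}.
\end{equation}
The equations are closed by
\begin{equation}\label{eqGR}
\Gamma=\sum_{n\ge2}\kappa_{n,0}\,G^{n-1},\qquad
R=\sum_{k,l\ge1}\kappa_{k,l}\,G^{k-1}C\,(G^{\top})^{l-1},
\end{equation}
\begin{equation}\label{eqkappa}
\kappa_{k,l}=\Av\bigl(f^k\bar f^{\,l}\bigr)\times
\begin{cases}\alpha/c,&k+l=2,\\ \alpha,&k+l\ge3.\end{cases}
\end{equation}
The series in (\ref{eqeff}) converges in $L^2$, since $\sum_\mu m^\mu(t)^2\le1$. The matrix $G$ is strictly lower triangular, so each entry in (\ref{eqGR}) is a finite sum. Equivalently,
\begin{equation}\label{eqR}
R=\alpha\Av\Bigl[|f|^2(I-fG)^{-1}C(I-\bar fG^\top)^{-1}\Bigr]+\frac{\alpha(1-c)}{c}\Av\bigl(|f|^2\bigr)\,C .
\end{equation}

These equations define the process recursively. The spins up to time $t$ determine $m,C,G,\Gamma,R$ up to time $t$, and hence $S(t+1)$. If $C$ is positive definite up to time $t$, then so is $R$, by (\ref{eqR}). In that case $\phi(t)$ has a nondegenerate Gaussian component independent of $\omega$ and of the earlier $\phi(s)$. Thus $S(t+1)$ is not a function of the earlier spins, and $C$ is positive definite up to time $t+1$. By induction both matrices are always positive definite. It also follows that $h(t)+\zeta(t)$ has a continuous positive density. Since $G(t+1,t)$ is twice this density at zero,
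\begin{equation}\label{eqU}
U(t+1):=G(t+1,t)>0 .
\end{equation}
Finally, $S(t)$ depends on $\theta$ and $\phi$ only through $\theta+\phi$. Differentiating the Gaussian density shows that $G$ exists and is determined by
\begin{equation}\label{eqstein}
\E[S(t)\phi(u)]=\sum_{s<t}G(t,s)R(s,u),\qquad u<t .
\end{equation}

\begin{theorem}\label{thm1}
Fix $t$ and $\mu$, and let $N\to\infty$. The empirical distribution over $i$ of $(S_i(s),h_i(s),Z_i(s))_{s\le t}$ converges weakly, in probability, to the law of $(S(s),h(s),Z(s))_{s\le t}$ at $\theta=0$. Moreover $m_N^\mu(t)\to m^\mu(t)$ in probability.
\end{theorem}

We first compute moments of the couplings, then solve networks with polynomial transfer functions, and finally pass to binary neurons.

\subsection{Moments of the couplings}

Let $\Xi$ be the $N\times P$ pattern matrix, with rows $\xi_i^\top$. Let $A$ be the circulant matrix $A_{\mu\nu}=\sum_{k\equiv\mu-\nu}a_k$, and let $\Pi$ project onto the condensed indices. Put
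\begin{equation}
A^\circ=(I-\Pi)A(I-\Pi),\qquad M_{ij}=\frac{c_{ij}}{cN}\,\xi_i^\top A^\circ\xi_j,\qquad B=\frac1N\,\Xi A\Pi\,\Xi^\top .
\end{equation}
Then $\mathbf Z(t)=(J-B)\mathbf S(t)$, and $M$ is independent of the condensed patterns. A connected multigraph without loops is a \emph{cactus} if each edge lies on exactly one simple cycle, directions being ignored. Cycles of length two are allowed, and a single vertex is a cactus.

\begin{lemma}\label{lem1}
Let $H$ be a fixed connected directed multigraph without loops, whose $v$ vertices are distinct neurons. Then $N^{v-1}\E\prod_{(i\to j)\in H}M_{ij}$ tends to zero unless $H$ is a cactus. For a cactus it tends to the product of $\kappa_{k,l}$ over the cycles, where $k$ and $l$ count the edges of a cycle pointing in its two directions.
\end{lemma}

\begin{proof}
Let $H$ have $e$ edges. Expanding the product puts a pattern index on each end of each edge. The pattern average is $1$ if at every vertex each index occurs an even number of times, and $0$ otherwise. A contributing assignment therefore respects some pairing of the edge ends at each vertex, meaning that paired ends have equal indices.

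A pairing splits the edges into closed trails, say $L$ of them. The absolute row and column sums of $A^\circ$ are at most $\|a\|_1$, so the absolute sum over the indices along one trail is $O(P)$. The pairing thus contributes $O(N^{v-1-e+L})$.

The trails are edge-disjoint, hence independent in the cycle space of $H$ over $\mathbb F_2$. So $L\le e-v+1$. If equality holds, each simple cycle is a union of trails and therefore a single trail. Since each trail contains a simple cycle, $H$ is then a cactus and the trails are its cycles.

For this pairing the sum over indices is a product of traces, one for each cycle, with $k$ factors $A^\circ$ and $l$ factors $A^{\circ\top}$. Replacing $A^\circ$ by $A$ changes a trace by $O(\ln N)$, since $A-A^\circ$ has rank $O(\ln N)$ and bounded norm. The matrix $A$ is normal, with eigenvalues $f(z)$, $z^P=1$. Hence the trace divided by $N$ tends to $\alpha\Av(f^k\bar f^{\,l})$. Lastly, the average of $\prod(c_{ij}/c)$ over a cactus gives a factor $1/c$ for each cycle of length two. \qed
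\end{proof}

\subsection{Networks with polynomial transfer functions}

In what follows, the coefficients of a \emph{polynomial} may be bounded measurable functions of finitely many components of $\omega$. Let $\omega_i$ be the data of neuron $i$. For large $N$, the components in use are independent of $M$. Given polynomials $p_0,\dots,p_{t_0}$, consider the network
\begin{equation}\label{eqpoly}
x_i(t)=p_t\bigl(Y_i(0),\dots,Y_i(t-1);\omega_i\bigr),\qquad Y_i(t)=\theta_t\delta_{i1}+\sum_jM_{ij}x_j(t).
\end{equation}
Its effective neuron is
\begin{equation}\label{eqpolyeff}
x(t)=p_t\bigl(Y(0),\dots,Y(t-1);\omega\bigr),\qquad Y(t)=\theta_t+\phi(t)+\sum_{s<t}\Gamma(t,s)x(s),
\end{equation}
closed by (\ref{eqop}) and (\ref{eqGR}) with $x$ in place of $S$. Relation (\ref{eqstein}) holds for it too.

\begin{lemma}\label{lem2}
Let $\Psi$ be a polynomial and $\Psi_i=\Psi(Y_i(0),\dots,Y_i(t_0);\omega_i)$. At $\theta=0$, the average $N^{-1}\sum_i\Psi_i$ converges in probability to the expectation of $\Psi$ for the effective neuron (\ref{eqpolyeff}).
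\end{lemma}

\begin{proof}
\emph{Expansion.} Write each polynomial as a sum of monomials with ordered factors. Starting from $\Psi_1$, expand each factor $Y_i(s)$ into its two terms in (\ref{eqpoly}). Call $\theta_s\delta_{i1}$ a \emph{stub} of time $s$. Draw $\sum_jM_{ij}x_j(s)$ as an edge to a new vertex $j$, and expand $x_j(s)$ in the same way. Since times decrease, we obtain finitely many rooted trees, with edges directed away from the root.

Group the terms according to the partition of the vertices into classes carrying the same neuron. All stubs must lie in the class of the root, and the quotient graph must have no loops, as $M_{ii}=0$. The coefficients give one average over $\omega$ for each class. A partition with $v$ classes occurs $(1+o(1))N^{v-1}$ times. By Lemma \ref{lem1}, $\E\Psi_1$ tends to a limit $\langle\Psi\rangle_\theta$, polynomial in $\theta$. It is a sum over the partitioned trees whose quotient is a cactus, which we call diagrams. Differentiation in $\theta_s$ marks one stub of time $s$ in the root class.

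For the moment, define $C(t,s)=\langle x(t)x(s)\rangle_0$ and $G(t,s)=\partial_{\theta_s}\langle x(t)\rangle_\theta|_{\theta=0}$, and define $\Gamma,R$ by (\ref{eqGR}). We claim that
\begin{equation}\label{eqloop}
\bigl\langle(Y(t)-\theta_t)\Psi\bigr\rangle_\theta=\sum_sR(t,s)\,\partial_{\theta_s}\langle\Psi\rangle_\theta+\sum_{s<t}\Gamma(t,s)\langle x(s)\Psi\rangle_\theta .
\end{equation}

\emph{Cutting a cycle.} In a diagram for the left side, the factor $Y(t)-\theta_t$ is a distinguished edge leaving the root. It lies on one cycle of the cactus, of length $n$ say. Delete the $n$ edges of this cycle. The cactus splits into $n$ cacti, one at each vertex of the cycle. The tree splits into $n+1$ subtrees, each lying in one of these cacti. Every subtree other than that of the root starts at the head of a deleted edge. Hence each vertex of the cycle other than the root has an incoming cycle edge. There are only two possibilities.

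In the first, the cycle is directed. Each of its non-root vertices carries one subtree, coming from some $x(s)$. Regard the outgoing cycle edge as a marked stub, of time $s'$ say. It belongs to the same class as the top of that subtree, and there are no other stubs. Summing over the diagrams at this vertex gives $G(s,s')$. The root carries the trees of $\Psi$ and of some $x(s)$. The total is $\kappa_{n,0}\sum_sG^{n-1}(t,s)\langle x(s)\Psi\rangle_\theta$.

In the second, the cycle consists of two directed paths from the root to a common vertex. Let the path containing the distinguished edge have length $k$, and the other length $l$. The interior vertices again give factors $G$. The common endpoint carries two subtrees and gives a factor $C$. The first edge of the second path is a marked stub in a diagram of $\Psi$. The total is $\kappa_{k,l}\sum_s[G^{k-1}C(G^\top)^{l-1}](t,s)\,\partial_{\theta_s}\langle\Psi\rangle_\theta$.

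In both cases, any choice of diagrams at the vertices with matching times glues back to exactly one diagram, and the weights multiply. This proves (\ref{eqloop}).

\emph{Identification.} By (\ref{eqR}), $R$ is positive semidefinite. The process (\ref{eqpolyeff}) with these $\Gamma,R$ also satisfies (\ref{eqloop}), by Gaussian integration by parts. These relations determine the average of every monomial $\psi(\omega)\prod_sY(s)^{n_s}$ as a function of $\theta$. Indeed, applying (\ref{eqloop}) with the largest $t$ for which $n_t>0$ expresses it through monomials with lexicographically smaller $(n_{t_0},\dots,n_0)$, and $\langle\psi\rangle_\theta=\E\psi$. Thus $\langle\cdot\rangle_\theta$ is the expectation for (\ref{eqpolyeff}), and $C,G$ satisfy (\ref{eqop}).

\emph{Concentration.} At $\theta=0$ the neurons are exchangeable. In the variance of $\sum_i\Psi_i$, two trees on disjoint sets of neurons are independent. By Lemma \ref{lem1}, a connected graph on $v$ neurons has average $O(N^{1-v})$. The pairs of trees that share a neuron therefore contribute $O(N)$, both to the mean of the product and to the product of the means. So $N^{-1}\sum_i\Psi_i$ has variance $O(1/N)$. \qed
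\end{proof}

From now on $\theta=0$. Put $\phi_i(t)=Y_i(t)-\sum_{s<t}\Gamma(t,s)x_i(s)$. This change of variables is triangular, so polynomials in $Y$ and polynomials in $\phi$ are the same. The joint law of a Gaussian vector and finitely many bounded functions of $\omega$ is determined by its moments. Hence Lemma \ref{lem2} extends to functions of these variables that have polynomial growth and are continuous almost everywhere for the limit law. Taking $\tanh\zeta(t)$ as one of the bounded functions includes $\zeta(t)$ among the variables.

\subsection{Passage to binary neurons}

Write $\|\mathbf u\|_N^2=N^{-1}\sum_iu_i^2$.

\begin{lemma}\label{lem3}
The operator norms of $J$, $B$ and $\Xi/\sqrt N$ are bounded in probability. For the network (\ref{eqpoly}), let $m(t)$ be the finitely supported vector $m^\mu(t)=\E[\xi^\mu x(t)]$. Then, in probability,
\begin{equation}\label{eqsplit}
\|(J-B)\mathbf x(t)-\mathbf Y(t)\|_N\to0,\qquad\|B\mathbf x(t)-\Xi A\,m(t)\|_N\to0 .
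\end{equation}
\end{lemma}

\begin{proof}
Lata\l a's inequality \cite{Latala} states that if $X$ has independent centred entries, then $\E\|X\|$ is at most a universal constant times
\[
\max_i\Bigl(\sum_j\E X_{ij}^2\Bigr)^{1/2}+\max_j\Bigl(\sum_i\E X_{ij}^2\Bigr)^{1/2}+\Bigl(\sum_{i,j}\E X_{ij}^4\Bigr)^{1/4}.
\]
For matrices involving the $c_{ij}$ we apply it to the two triangular parts separately. It shows that $\Xi$ and $(c_{ij}-c)$ have norm $O(\sqrt N)$ in probability. Thus $B$ and $Q=\Xi A\Xi^\top/N$ are bounded. Off the diagonal, $J_{ij}=Q_{ij}+(c_{ij}-c)Q_{ij}/c$. The rows and columns of $Q$ have length at most $\|Q\|$. Also $\E Q_{ij}^4=O(N^{-2})$ for $i\ne j$, because four parallel edges form at most two closed trails. The inequality, applied conditionally on the patterns, now bounds $\|J\|$.

Next, $A-A^\circ=A\Pi+\Pi A(I-\Pi)$, and the absolute values of its entries sum to $O(\ln N)$. Replacing $c_{ij}$ by $c$ in $J-M$ therefore costs $O(N^{-1/2}\ln N)$ in operator norm. With $\hat m=\Xi^\top\mathbf x(t)/N$, we have $B\mathbf x(t)=\Xi A\Pi\hat m$ and
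\[
\|(J-B-M)\mathbf x(t)-\Xi\,\Pi A(I-\Pi)\hat m\|_N\to0 .
\]

For $\mu=0$ and the finitely many patterns appearing in the $p_s$, Lemma \ref{lem2} gives $\hat m^\mu\to m^\mu(t)$. For all other $\mu$ we have $\E(\hat m^\mu)^2=O(1/N)$, uniformly. If $\mu$ is condensed, this follows from independence. Otherwise write
\[
(\hat m^\mu)^2=\frac1{N^2}\sum_ix_i(t)^2+\frac1N\sum_{i\ne j}x_i(t)\,\frac{\xi_i^\mu\xi_j^\mu}{N}\,x_j(t),
\]
and treat $\xi_i^\mu\xi_j^\mu/N$ as one more edge in the proof of Lemma \ref{lem1}. The trail through this edge has a prescribed index and contributes $O(1)$ instead of $O(P)$, which gives the bound. Consequently $\Pi\hat m-m(t)$ and $\Pi A(I-\Pi)\hat m$ tend to zero in Euclidean norm, and (\ref{eqsplit}) follows. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm1}]
Write $\mathbf u^n\approx\mathbf v^n$ if $\lim_n\limsup_N\Prob(\|\mathbf u^n-\mathbf v^n\|_N>\delta)=0$ for every $\delta>0$. Construct all effective neurons from the same $\omega$ and the same independent standard normal variables, using the Cholesky factors of their covariances. We show by induction on $t$ that there is a sequence of polynomial networks, indexed by $n$, with
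\begin{equation}\label{eqind}
\mathbf x^n(s)\approx\mathbf S(s),\qquad x^n(s)\to S(s)\ \text{in }L^2\qquad(s\le t).
\end{equation}
For $t=0$ take $x^n(0)=S(0)$.

Assume (\ref{eqind}). Up to time $t$, the overlaps $m_n(s)$ of the $n$th effective neuron converge to $m(s)$ in $\ell^2$, and $C_n\to C$. Since $R$ is positive definite, (\ref{eqstein}) and (\ref{eqGR}) give, one row after another, $G_n\to G$, $\Gamma_n\to\Gamma$, $R_n\to R$ and $\phi^n(s)\to\phi(s)$ in $L^2$. We discard the finitely many $n$ for which $R_n$ is singular.

Choose finitely supported $b_n(s)$ within $1/n$ of the convolution $a*m_n(s)$ in $\ell^1$. Put $H^n(s)=\sum_\mu b_n^\mu(s)\xi^\mu+Y^n(s)$. Then $Y^n(s)\to Z(s)$ and $H^n(s)\to h(s)$ in $L^2$. By Lemma \ref{lem3}, $\mathbf Y^n(s)\approx\mathbf Z(s)$ and $\mathbf H^n(s)\approx\mathbf h(s)$. Together with the extension of Lemma \ref{lem2}, this proves the theorem up to time $t$.

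To continue, expand $\sgn(H^n(t)+\zeta(t))$ in Hermite polynomials of the Gaussian vector $(\phi^n(s))_{s\le t}$. The coefficients are bounded functions of finitely many components of $\omega$. Let $x^n(t+1)$ be a truncation with $L^2$ error at most $1/n$. Since $h(t)+\zeta(t)$ has a density, $x^n(t+1)\to S(t+1)$ in $L^2$. Since $H^n(t)+\zeta(t)$ also has a density, the extension of Lemma \ref{lem2} gives $\mathbf x^n(t+1)\approx\sgn(\mathbf H^n(t)+\boldsymbol\zeta(t))$. The fraction of neurons at which this last vector differs from $\mathbf S(t+1)$ is at most
\[
\delta^{-2}\|\mathbf h(t)-\mathbf H^n(t)\|_N^2+N^{-1}\#\{i:|H_i^n(t)+\zeta_i(t)|\le\delta\}.
\]
This tends to zero in probability as $N\to\infty$, $n\to\infty$ and $\delta\to0$, in that order. So (\ref{eqind}) holds for $t+1$. \qed
\end{proof}

\section{Cumulants and the Generating Functional Method}\label{sec4}

Call a window \emph{Gaussian} if the limiting noise $Z(t)$ is normally distributed for every $t$. All cumulants below are those of this limit law. The odd ones vanish for every window, by the symmetry $(\omega,\phi)\mapsto(-\omega,-\phi)$. The fourth cumulant decides the question. Put
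\begin{equation}
t^*=\min\{t\ge1:\tau_{t+1}\ne0\}\in\{1,2,\dots,\infty\}.
\end{equation}

\begin{theorem}\label{thm2}
For $t<t^*$ the $Z(t)$ are jointly Gaussian and independent of $\omega$. If $t^*<\infty$, then
\begin{equation}\label{eqmix}
Z(t^*)=\phi(t^*)+\gamma S(0),\qquad\gamma=\kappa_{t^*+1,0}\,U(1)\cdots U(t^*)\ne0,
\end{equation}
and its fourth cumulant is $-2\gamma^4<0$. Hence, whatever the load, dilution, temperature and initial overlap, a window is Gaussian if and only if
\begin{equation}\label{eqcrit}
\Av f^n=0\qquad\text{for all }n\ge2 .
\end{equation}
\end{theorem}

\begin{proof}
Only powers $G^k$ with $k\ge t^*$ occur in $\Gamma$. The entry $G^k(t,s)$ vanishes if $t-s<k$, and equals $U(s+1)\cdots U(t)$ if $t-s=k$. Thus $Z(t)=\phi(t)$ for $t<t^*$, and (\ref{eqmix}) follows from (\ref{eqU}). The variable $S(0)$ is a uniform sign independent of $\phi$, and has fourth cumulant $-2$. \qed
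\end{proof}

The moment $\tau_1=a_0$ is not constrained, because there are no self-couplings.

For $f(z)=z$ we have $\kappa_{k,l}=0$ unless $k=l$. Then $\Gamma=0$, the only nonzero entries of $G$ are the $U(t)$, and by induction $m^\mu(t)=0$ for $\mu\ne t$. The variance $\sigma^2(t)=R(t,t)$ satisfies
\begin{equation}
\sigma^2(0)=\frac\alpha c,\qquad\sigma^2(t)=\frac\alpha c+U^2(t)\Bigl(\sigma^2(t-1)-\frac{\alpha(1-c)}c\Bigr).
\end{equation}
This is the recursion of \cite{Theumann,ZC}, and Theorem \ref{thm2} proves the vanishing of the limiting cumulants indicated by the simulations in \cite{ZC}.

The form of (\ref{eqGR}) is the one suggested by the Generating Functional Method. In \cite{DCS} the self-interaction is a series in the traces of powers of the shift matrix, and $\tau_n$ is the limiting normalized trace of $A^n$. The last term of (\ref{eqR}) is the synaptic noise by which Sompolinsky \cite{Som} represents dilution. It remains to find the windows that satisfy (\ref{eqcrit}).

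\section{Learning windows with Gaussian crosstalk noise}\label{sec5}

\subsection{Rational symbols}

The symbol is rational when the window is finite, or more generally when each of its tails is a finite sum of exponentials. The degree $d$ of $f$ is its number of poles on the Riemann sphere, counted with multiplicity. A finite window with extreme lags $-p<0<q$ has $d=p+q$.

\begin{theorem}\label{thm3}
A window with rational symbol is Gaussian if and only if it is strictly one-sided. If it is not strictly one-sided and $d\ge1$, then $t^*\le\frac32d(d+1)$. If in addition the window is finite, then $t^*\le\frac12d(d+1)$.
\end{theorem}

For finite windows the equivalence is a consequence of \cite{DK}. Averaging over the monodromy group, used below, is a standard tool for such moment problems; see Pakovich \cite{Pak}. The bound is a Wronskian estimate of the type of Fuchs's relation.

\begin{proof}
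Let $f$ have $p$ poles inside the unit circle and $q$ outside, including $\infty$. If $p=0$ or $q=0$, the window vanishes at all negative or at all positive lags, and $\tau_n=a_0^n$. Then either it is strictly one-sided and Gaussian, or $t^*=1$. Assume from now on that $p,q\ge1$.

\emph{The generating function.} For large $w$, the equation $f(z)=w$ has $d$ simple roots $z_j(w)$. Of these, $z_1,\dots,z_p$ lie inside the circle and the rest outside. Put
\[
y_j=\frac{z_j'}{z_j},\qquad e_0=\frac1{w-f(0)},\qquad e_\infty=\frac1{w-f(\infty)},
\]
with $1/\infty=0$. Taking residues inside the circle, and then outside, gives
\begin{equation}\label{eqPhi}
\Phi(w):=\sum_{n\ge0}\frac{\tau_n}{w^{n+1}}=\frac1{2\pi i}\oint\frac{dz}{z(w-f(z))}=e_0-\sum_{j\le p}y_j=e_\infty+\sum_{j>p}y_j .
\end{equation}
In particular $\sum_jy_j=e_0-e_\infty$. Analytic continuation in $w$ permutes the roots. This monodromy group is transitive, because the $z$-sphere with finitely many points removed is connected.

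\emph{Finiteness of $t^*$.} Suppose that (\ref{eqcrit}) holds. Then $\Phi=1/w+\tau_1/w^2$ is rational. The identity $\sum_{j\le p}y_j=e_0-\Phi$ therefore remains true when the indices are permuted by the monodromy group. Averaging over the group gives $\frac pd(e_0-e_\infty)=e_0-\Phi$, that is,
\[
\frac1w+\frac{\tau_1}{w^2}=\frac qd\,e_0+\frac pd\,e_\infty .
\]
Comparison of residues forces $e_0=e_\infty=\Phi=1/w$. By (\ref{eqPhi}), the products $\prod_{j\le p}z_j$ and $\prod_{j>p}z_j$ are then constant. So they too are unchanged by the monodromy group. Averaging the logarithms of their moduli gives
\[
\sum_{j\le p}\ln|z_j|=\frac pd\sum_{j=1}^d\ln|z_j|,\qquad\sum_{j>p}\ln|z_j|=\frac qd\sum_{j=1}^d\ln|z_j| .
\]
The first left side is negative and the second is positive, whereas the right sides have the same sign. This contradiction shows that $t^*<\infty$.

\emph{The bound.} The function $\psi=\Phi-1/w-\tau_1/w^2$ has a zero of order $t^*+2$ at infinity. Let $V$ be the complex span of $\psi,y_1,\dots,y_d$, and let $r\le d+1$ be its dimension. By (\ref{eqPhi}), $V$ is also spanned by the $y_j$ and the rational function $\rho=e_0-1/w-\tau_1/w^2$. The finite monodromy group thus acts on $V$, and multiplies the Wronskian $W$ of a basis by roots of unity. Since $W$ is algebraic and nonzero, a power of it is a nonzero rational function. Hence the orders of $W$ at the points of the sphere sum to zero. They do not depend on the basis.

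At infinity, take a basis consisting of $\psi$ and $r-1$ of the $y_j$. Each $y_j$ is a Puiseux series of size $O(1/w)$, and each derivative gains a factor $1/w$. So
\begin{equation}\label{eqinf}
\operatorname{ord}_\infty W\ge(t^*+2)+(r-1)+\frac{r(r-1)}2=t^*+1+\frac{r(r+1)}2 .
\end{equation}

At a finite point $w_0$, each $y_j$ has order at least $-1$. Let $z_0$ be a preimage of $w_0$, of multiplicity $n(z_0)$, and consider the sum of the $n(z_0)$ functions $y_j$ whose roots tend to $z_0$. It is the logarithmic derivative of the product of these roots. It is therefore holomorphic at $w_0$ if $z_0\ne0,\infty$, and differs from $e_0$ by a holomorphic function if $z_0=0$. It follows that $V$ has a basis consisting of functions holomorphic at $w_0$ and at most
\[
k(w_0)=\sum_{f(z_0)=w_0}\bigl(n(z_0)-1\bigr)+\#\bigl(f^{-1}(w_0)\cap\{0,\infty\}\bigr)+\delta_{w_0,0}
\]
others. The others are chosen among the $y_j$ and, only if $w_0=0$, the function $\rho$, which has order at least $-2$. The Wronskian involves derivatives of order at most $r-1$, so
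\begin{equation}\label{eqfin}
\operatorname{ord}_{w_0}W\ge-r\,k(w_0)-\delta_{w_0,0}.
\end{equation}
Adding (\ref{eqinf}) and (\ref{eqfin}) over all points gives
\[
t^*\le r\sum_{w_0}k(w_0)-\frac{r(r+1)}2 .
\]
The total ramification of $f$ is $2d-2$, so $\sum k(w_0)\le2d+1$. With $r\le d+1$, this yields $t^*\le\frac32d(d+1)$.

For a finite window, $0$ and $\infty$ are poles and account for ramification $d-2$. Then $\sum k(w_0)\le d+1$. Also $r\le d$, because $\sum_jy_j=0$. This yields $t^*\le\frac12d(d+1)$. \qed
\end{proof}

The failure can be arbitrarily late. For $f(z)=z+\eta z^{-p}$ with $\eta\ne0$ and $p\ge1$, the first nonzero moment $\tau_n$, $n\ge1$, is $\tau_{p+1}=(p+1)\eta$. So $t^*=p=d-1$.

\subsection{One-to-one symbols and Kepler's equation}

Suppose that the association with the next pattern dominates, in the sense that $\sum_{k\ne1}|k|\,|a_k|<|a_1|$. Then $f$ is one-to-one on the unit circle, because $|z^k-w^k|\le|k|\,|z-w|$ there. We now solve (\ref{eqcrit}) for all one-to-one symbols.

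For $-1\le\varepsilon\le1$, define a homeomorphism $K_\varepsilon$ of the circle by Kepler's equation,
\begin{equation}\label{eqkepler}
K_\varepsilon(e^{i\lambda})=e^{iu},\qquad u-\varepsilon\sin u=\lambda .
\end{equation}

\begin{theorem}\label{thm4}
Let the symbol $f$ be one-to-one on the unit circle. The window is Gaussian if and only if
\begin{equation}\label{eqclass}
f(z)=\varphi\bigl(K_\varepsilon(z)\bigr)\qquad\text{or}\qquad f(z)=\varphi\bigl(K_\varepsilon(1/z)\bigr),
\end{equation}
where $|\varepsilon|\le1$ and $\varphi$ is continuous and one-to-one on the closed unit disc and holomorphic inside, with real Taylor coefficients and $\varphi(0)=0$. In that case $a_0=-\varepsilon\varphi'(0)/2$, and the window is strictly one-sided exactly when $\varepsilon=0$.
\end{theorem}

\begin{proof}
If (\ref{eqclass}) holds, the substitution (\ref{eqkepler}) gives
\[
\tau_n=\frac1{2\pi}\int_0^{2\pi}\varphi(e^{iu})^n\,(1-\varepsilon\cos u)\,du .
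\]
This vanishes for $n\ge2$, since $\varphi(e^{iu})^n$ contains only frequencies $\ge n$. For $n=1$ it equals $-\varepsilon\varphi'(0)/2$. As $\varphi'(0)\ne0$ and $K_0$ is the identity, the last assertion follows.

Conversely, assume (\ref{eqcrit}). The image of the circle is a Jordan curve, bounding a domain $D$. Let $\nu$ be the image of the uniform measure under $f$. It has no atoms, and it annihilates every polynomial divisible by $w^2$. Let $\mathcal A$ be the algebra of functions continuous on $\overline D$ and holomorphic in $D$. We use two classical theorems. Polynomials are uniformly dense in $\mathcal A$ (Walsh; a case of Mergelyan's theorem \cite{Rudin}). Every conformal map $\chi$ of $D$ onto the unit disc extends to a homeomorphism of the closures (Carath\'eodory \cite{Pom}).

If $0\notin\overline D$, approximating $w^{-2}$ by polynomials gives $\int1\,d\nu=0$, which is false. So $0\in\overline D$, and approximation gives
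\begin{equation}\label{eqann}
\int g_1g_2\,d\nu=0\qquad\text{for }g_1,g_2\in\mathcal A\text{ with }g_1(0)=g_2(0)=0 .
\end{equation}
If $0\in\partial D$, normalize $\chi(0)=1$ and take $g_1=g_2=1-((1+\chi)/2)^n$. These functions are uniformly bounded and tend to $1$ except at $0$, which contradicts (\ref{eqann}). Hence $0\in D$.

Now choose $\chi$ with $\chi(0)=0$ and $\chi'(0)$ real. The window is real, so $D$ is symmetric about the real axis and $\chi$ commutes with complex conjugation. The map $g=\chi\circ f$ is a homeomorphism of the circle commuting with conjugation. Changing the sign of $\chi$ if necessary, we have $g(1)=1$. Replacing $z$ by $1/z$ if necessary, we may assume that $g$ preserves orientation.

By (\ref{eqann}), $\Av g^n=0$ for $n\ge2$. Also $\Av g$ is real, equal to $-\varepsilon/2$ say. The image of the uniform measure under $g$ is determined by these Fourier coefficients, and has density $(1-\varepsilon\cos u)/2\pi$. Positivity gives $|\varepsilon|\le1$. Write $g(e^{i\lambda})=e^{iu(\lambda)}$ with $u$ increasing and $u(0)=0$. Equating the masses of the arcs $[0,\lambda]$ and $[0,u(\lambda)]$ gives $\lambda=u-\varepsilon\sin u$. Thus $g=K_\varepsilon$, and (\ref{eqclass}) holds with $\varphi=\chi^{-1}$. \qed
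\end{proof}

The simplest case is $f=K_\varepsilon$ with $0<\varepsilon<1$, which we call the \emph{Kepler window}. Its symbol is real analytic, so the window decays exponentially. For $k\ne0$, integration by parts gives
\[
a_k=\frac1{2\pi k}\int_0^{2\pi}e^{i(k\varepsilon\sin u-(k-1)u)}\,du .
\]
This is the classical expansion of Kepler's problem in Bessel functions $\mathcal J_n$ \cite{Watson}:
\begin{equation}\label{eqbessel}
a_k=\frac{\mathcal J_{k-1}(k\varepsilon)}k>0,\qquad a_0=-\frac\varepsilon2,\qquad a_{-k}=-\frac{\mathcal J_{k+1}(k\varepsilon)}k<0\qquad(k\ge1).
\end{equation}
For the signs, note that $\mathcal J_n(x)\ge\mathcal J_{n+1}(x)>0$ when $0<x\le n+1$. This holds for large $n$, and passes downwards by $\mathcal J_n=\frac{2(n+1)}x\mathcal J_{n+1}-\mathcal J_{n+2}$.

So the Kepler window potentiates at positive lags and depresses at negative ones, yet its self-interaction vanishes identically. As $\varepsilon\to0$, $K_\varepsilon(z)\to z$ in $C^2$, and the window tends in $\ell^1$ to the window $\delta_1$ of \cite{ZC}. The following statement shows that it still recalls the sequence when the load and $\varepsilon$ are small.

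\begin{proposition}
There is $\sigma_0>0$ with the following property. Let the temperature be zero, $m_0=1$ and $\sigma=\sqrt{\alpha/c}\le\sigma_0$. If $a$ is a Gaussian window with $\|a-\delta_1\|_1\le\sigma$, then the limiting overlap satisfies $m^t(t)\ge1-\sigma^2$ for all $t$.
\end{proposition}

\begin{proof}
Take $\sigma_0\le0.1$, so that $0.9\le|f|\le1.1$. Since $\Gamma=0$, the only nonzero entries of $G$ are the $U(s)$. Suppose that $m^t(t)\ge1-\sigma^2$ and $U(s)\le1/4$ for $1\le s\le t$, as is true for $t=0$. Then $\sum_{k=0}^tf^{k+1}G^k(t,t-k)S(t-k)$ has modulus between $0.5$ and $1.6$. By (\ref{eqR}), $\sigma^2/4\le R(t,t)\le3\sigma^2$.

Bessel's inequality gives $\|m(t)-\delta_t\|_2^2\le\E(S(t)-\xi^t)^2\le2\sigma^2$. Hence $\|a*m(t)-\delta_{t+1}\|_2\le3\sigma$, and $h(t)-\xi^{t+1}$ is sub-Gaussian with variance parameter $12\sigma^2$. The probability $\eta$ that $S(t+1)\ne\xi^{t+1}$ is therefore at most $2e^{-1/(24\sigma^2)}$. Now $m^{t+1}(t+1)=1-2\eta$, and by (\ref{eqstein}),
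\[
U(t+1)=\frac{\E[\phi(t)(S(t+1)-\xi^{t+1})]}{R(t,t)}\le\frac{4\sqrt\eta}\sigma .
\]
For small $\sigma_0$ this closes the induction. \qed
\end{proof}

\section{Conclusion and discussion}\label{sec6}

We have proved the order parameter equations of the diluted network without self-couplings for every absolutely summable learning window, at fixed time as $N\to\infty$. Whether the crosstalk noise stays Gaussian, and the step at which it first fails to be, depend on the window alone. This explains why the noise in \cite{ZC} is Gaussian whether or not retrieval succeeds. For rational symbols the Gaussian property is equivalent to strict one-sidedness. For one-to-one symbols there is exactly one further real parameter, the eccentricity in Kepler's equation.

The fully connected network is the case $c=1$, and the criterion is the same for all $c>0$. If $c\to0$ with $\alpha/c$ fixed, only the coefficients (\ref{eqkappa}) with $k+l=2$ survive. The limiting equations then have no self-interaction as soon as $\sum_ka_ka_{-k}=0$. The infinitely many further conditions in (\ref{eqcrit}) are thus invisible at extreme dilution.

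Two questions remain open here. First, Theorems \ref{thm3} and \ref{thm4} do not exhaust the Gaussian windows. The symbol $f(z)=z^3(1+z^{-4}/2)^{1/2}$ is odd and has square $z^6+z^2/2$, so it satisfies (\ref{eqcrit}), although $a_0=0$ and $a_{-1}a_3\ne0$. Second, our bounds on $t^*$ are quadratic in $d$, while our examples give $d-1$. For finite two-sided windows, a related conjecture \cite{ESV} states that one of $\tau_1,\dots,\tau_d$ is nonzero. We have not proved it.

\end{document}
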